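# DETERMINIZING CONGRUENTIAL STRING AND TREE GRAMMARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study context-free grammars in which exchanging a constituent never changes the Myhill–Nerode class of the part of the input that ends with it. Such grammars may be arbitrarily ambiguous. We show that they generate exactly the languages accepted by deterministic pushdown automata with final state and empty stack, and that the automaton can be computed. This holds for string grammars and for linear monadic tree grammars. In particular, all pre-NTS and all Clark-congruential languages are deterministic, which answers questions of Autebert and Boasson (1992) and of Kanazawa and Kappé (2018). The theorem also covers those of Fernau's pseudo-distinguishable tree languages that have a linear monadic grammar. Finally, we exhibit a pre-NTS language that is not NTS, disproving a conjecture of Clark.

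**Mathematics Subject Classification.** 68Q32, 68Q42, 68Q45.

## 1. Introduction

Many algorithms of grammatical inference rest on the assumption that certain parts of the data can be exchanged for each other:

- Angluin's reversible languages [1] are learned from text by merging prefixes that share a continuation. Sakakibara [18] carried this over to trees, and Fernau [7] let a distinguishing function δ control the merging.
- The substitutable context-free languages [6] and their generalizations [14, 21] are learned from text by merging factors that share a context.
- Clark [5] learns with queries all *congruential* grammars, in which each nonterminal generates syntactically congruent words. These include the pre-NTS and NTS grammars of rewriting theory [2, 3], the latter of which have also been used for PAC learning [4].

In the regular case, exchangeability is known to be a condition on deterministic automata. In the context-free case, its relation to determinism has been unclear. Boasson and Sénizergues [3] proved that NTS languages are deterministic. Whether pre-NTS languages are deterministic was left open in [2]. Kanazawa and Kappé [11, Sect. 4] restate this question, ask it for congruential languages, and record Clark's conjecture [5] that the three classes coincide.

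Our starting point is a notion from the last technical section of [7]. There, the merging condition is detached from finite automata, which gives the *pseudo-δ-distinguishable* tree languages. These need not be regular. Their defining condition is one-sided, since it only compares what a bottom-up automaton has already read. This suggests a one-sided condition on grammars, which we call *coherence*: the constituents that a nonterminal can put after a given prefix must all lead to the same quotient. We prove the following results.

1. A string or tree language has a coherent grammar iff a deterministic pushdown automaton accepts it with final state and empty stack. The translation is effective (Theorem 6.2).
2. All congruential languages, and hence all pre-NTS languages, are deterministic (Corollary 5.4).
3. Some pre-NTS language is not NTS (Theorem 7.3). So Clark's conjecture is false, and the second result cannot be reduced to [3] by changing the grammar.

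For strings, the resulting picture is

$$\text{NTS}\ \subsetneq\ \text{pre-NTS}\ \subseteq\ \text{congruential}\ \subsetneq\ \text{deterministic context-free}.$$

The closest earlier work is [2, 11]. These papers rewrite constituents to shortest yields and construct one-turn deterministic automata for the *irreducible* contexts of a fixed word. That suffices for deciding equivalence, but it gives no automaton for the language itself. Shortest yields were already used by Muller and Schupp [15], and our finitely many types of prefixes are inspired by their end cones [16]. For groups, and more generally for inverse graphs [17], determinism comes from the geometry of an undirected graph, which is not available here. Our new step is to minimize a word only among those equivalent words that create no constituent reaching far back into the stack. Unlike the classical grammars for deterministic languages [10, 13], coherent grammars need not be unambiguous.

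Section 2 fixes the notation, and Section 3 introduces coherence. Section 4 contains the combinatorial core, which Section 5 turns into an automaton. Section 6 treats trees and gives the characterization. Section 7 separates NTS from pre-NTS languages, and Section 8 lists open questions.

## 2. Definitions

**Words and grammars.** The empty word is $\lambda$. The positions of a word $u$ are $0,\dots,|u|$, and $u[i,j]$ is the factor between positions $i$ and $j$. For a language $L$, write $u\equiv_L v$ if $uz\in L\iff vz\in L$ for all $z$. This is a right congruence.

A context-free grammar $G=(N,\Sigma,P,I)$ has a set $I\subseteq N$ of axioms. Useless nonterminals are always deleted. $L(A)$ is the set of terminal words derivable from $A$, and

$$\mathrm{Left}(A)=\{x\in\Sigma^*\mid S\Rightarrow^* xAz\text{ for some }S\in I,\ z\in\Sigma^*\}.$$

**Congruential grammars.** The grammar $G$ is

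- *NTS* if $A\Rightarrow^*\varphi\psi\chi$ and $B\Rightarrow^*\psi$ imply $A\Rightarrow^*\varphi B\chi$, for all $\varphi,\psi,\chi\in(N\cup\Sigma)^*$;
- *pre-NTS* if $xyz\in L(A)$ and $y,y'\in L(B)$ imply $xy'z\in L(A)$;
- *congruential* if $xyz\in L(G)$ and $y,y'\in L(B)$ imply $xy'z\in L(G)$.

Each condition implies the next. The second is equivalent to saying that $L(A)$ contains all terminal words congruent to $A$ modulo the rules, as one sees by substituting a fixed yield for each nonterminal. A language carries one of these names if some grammar for it does.

**Trees.** Let $V$ be a ranked alphabet with set of constants $V_0$, and let $V^{\mathsf t}$ be the set of trees over $V$. A *context* is a tree with exactly one leaf replaced by the hole $\bullet$. Filling the hole of $u$ with $t$ gives $u\#t$. For $T\subseteq V^{\mathsf t}$, write $t\equiv_T t'$ if $u\#t\in T\iff u\#t'\in T$ for all contexts $u$. This is a congruence, and it has finite index iff $T$ is regular.

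A *distinguishing function* $\delta$ maps each tree to the state reached on it by a complete deterministic bottom-up finite automaton. Following [7], $T$ is *pseudo-δ-distinguishable* if

$$u\#t,\ u\#t'\in T\ \text{ and }\ \delta(t)=\delta(t')\quad\text{imply}\quad t\equiv_T t'.$$

Up to a convention on one-node trees, the regular languages with this property form the class δ-DT, which the algorithm δ-`Ident` identifies from text [7, Cor. 6.7 and Sect. 7].

**Tree grammars.** Our tree grammars have *tree nonterminals* $X,Y,\dots$, among them the axioms, and *context nonterminals* $A,B,C,\dots$ The rules have the forms

$$X\to a,\qquad X\to A\#Y,\qquad A\to\bullet,\qquad A\to B\#C,$$
$$A\to f(X_1,\dots,X_{i-1},\bullet,X_{i+1},\dots,X_k),$$

where $a\in V_0$. So $L(X)$ is a set of trees and $L(A)$ a set of contexts. This is a normal form for linear nondeleting monadic context-free tree grammars, the counterpart of tree adjoining grammars [8, 12]. Again, useless nonterminals are deleted. The analogue of $\mathrm{Left}(A)$ is the set $\mathrm{Arg}(A)$ of trees $t$ such that $S\Rightarrow^*u\#A\#t$ for some axiom $S$ and context $u$.

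**Pushdown automata.** We use a deterministic bottom-up relative of the linear pushdown tree automata of [8], called DPDA for short. Its finitely many states are *waiting* or *busy*, and some waiting states are final. A busy state does one of two things. Either it pushes a fixed symbol and enters a fixed state, or it pops the top symbol and enters a state depending on that symbol.

A partial transition function assigns a state $q$ to each constant. It also assigns a pair $(i,q)$ to each tuple $(f,q_1,\dots,q_k)$ with waiting states $q_j$. At a leaf, the automaton starts in the configuration $(q,\lambda)$. At an inner node whose children ended in $(q_1,\alpha_1),\dots,(q_k,\alpha_k)$, it requires $\alpha_j=\lambda$ for all $j\ne i$ and starts in $(q,\alpha_i)$. In both cases it runs until a waiting state is reached. It accepts if the root ends in a final state with empty stack.

On words, a DPDA starts in an initial state with empty stack and treats letters as unary symbols. The accepted language is deterministic context-free. As is well known, $L$ is deterministic context-free iff $L{\dashv}$ is accepted in this manner, where $\dashv$ is a new letter.

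## 3. Coherence

**Definition 3.1.** A string grammar for $L$ is *coherent* if

$$x\in\mathrm{Left}(A)\ \text{ and }\ y,y'\in L(A)\quad\text{imply}\quad xy\equiv_L xy'.$$

A tree grammar for $T$ is *coherent* if it satisfies two conditions:

1. $t,t'\in L(X)$ implies $t\equiv_T t'$;
2. $t\in\mathrm{Arg}(A)$ and $y,y'\in L(A)$ imply $y\#t\equiv_T y'\#t$.

**Example 3.2.** Every congruential grammar is coherent. An infinitely ambiguous instance is $S\to SS\mid aSb\mid bSa\mid\lambda$. The grammar $S\to aSa\mid bSb\mid\lambda$ is not coherent, because the continuation $aa$ separates its yields $aa$ and $bb$.

The next lemma uses the standard typing of nonterminals, *cf.* [14] for strings.

**Lemma 3.3.** *A tree grammar for a pseudo-δ-distinguishable language $T$ can be effectively transformed into a coherent one in which δ is constant on each $L(X)$.*

*Proof.* Form the product with the automaton for δ. Thus $X_q$ generates the trees of $L(X)$ with value $q$, and $A_{pq}$ generates the contexts of $L(A)$ that turn the value $p$ into $q$. All trees in $\mathrm{Arg}(A_{pq})$ have value $p$. In either condition of Definition 3.1, the two trees therefore have the same value. They also share a context in $T$, so they are equivalent. □

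For an arbitrary string grammar $G$, let $\equiv_G$ be the smallest right congruence containing all pairs $(xy,xy')$ with $x\in\mathrm{Left}(A)$ and $y,y'\in L(A)$. Then $G$ is coherent iff $\equiv_G$ is contained in $\equiv_{L(G)}$.

**Lemma 3.4.** *From a string grammar $G$, one can compute a grammar $G'$ in Chomsky normal form such that $L(G')=L(G)\setminus\{\lambda\}$ and $\equiv_{G'}$ is contained in $\equiv_G$.*

*Proof.* Nonterminals introduced for single letters contribute only trivial pairs. Split each rule $A\to B_1\cdots B_k$ by introducing nonterminals for the prefixes $B_1\cdots B_j$. Such a nonterminal has the left contexts of $A$. Let $x\in\mathrm{Left}(A)$ and $y_i,y_i'\in L(B_i)$. Since $xy_1'\cdots y_{i-1}'\in\mathrm{Left}(B_i)$, we may exchange one factor at a time, and obtain $xy_1\cdots y_j\equiv_G xy_1'\cdots y_j'$. Finally, eliminating λ-rules and chain rules can only shrink the sets $L(A)$ and $\mathrm{Left}(A)$. □

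## 4. Tidy representatives

In this section, $G$ is any string grammar in Chomsky normal form with $L(G)\neq\emptyset$. Let $\theta(A)$ be a shortest word of $L(A)$, and let $c=\max_A|\theta(A)|$.

A *handle* of a word $u$ is a triple $(i,j,A)$ with $u[0,i]\in\mathrm{Left}(A)$ and $u[i,j]\in L(A)$. This depends only on $u[0,j]$. A handle of length $j-i\ge2$ *splits* into handles $(i,p,B)$ and $(p,j,C)$, for some rule $A\to BC$.

We want the stack to hold a word that is equivalent to the input read so far and has only short handles. It is not enough to replace handles by shortest yields, since a replacement may create new handles. For instance, replacing $aad$ by $db$ turns $a^{2n}d$ into $db^n$ in a cascade that runs through the whole stack. If the cascade is broken off, reducible factors get buried. We therefore choose replacements that start no cascade.

**Types.** A word $y$ is *clean after* $x$ if $xy$ has no handle $(i,j,A)$ with $i<|x|-c$ and $j>|x|$.

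A *type* is a pair $\tau=(O,F)$ with $F\subseteq O\subseteq\Sigma^{\le c}\times N$. There are finitely many types. The type $\tau(x)$ of a word $x$ is defined as follows, where $|z|\le c$:

- $(z,A)\in O$ iff $x=x'z$ with $x'\in\mathrm{Left}(A)$;
- $(z,C)\in F$ iff $x=x'vz$ with $|vz|>c$, $x'\in\mathrm{Left}(A)$ and $v\in L(B)$, for some rule $A\to BC$.

For a type $\tau=(O,F)$, put

$$\mathrm{Low}(z,A)=\{y\ne\lambda\mid zy\in L(A)\},$$
$$\mathrm{Left}_\tau(A)=\{v\in\Sigma^*\mid B\Rightarrow^* zvAw\text{ for some }(z,B)\in O,\ w\in\Sigma^*\}.$$

The following notions refer to $\tau$.

- A word is *low* if it lies in $\mathrm{Low}(z,A)$ for some $(z,A)\in O$. It is *bad* if this holds for some $(z,A)\in F$.
- A word is *τ-clean* if none of its prefixes is bad.
- A *τ-handle* of $y$ is a triple $(i,j,A)$ with $y[0,i]\in\mathrm{Left}_\tau(A)$ and $y[i,j]\in L(A)$.
- $\sim_\tau$ is the smallest right congruence under which each set $\mathrm{Low}(z,A)$ with $(z,A)\in O$, and each set $vL(A)$ with $v\in\mathrm{Left}_\tau(A)$, lies within one class.

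**Lemma 4.1.** *Let $\tau=\tau(x)$.*

1. *If $y\sim_\tau y'$, then $xy\equiv_G xy'$.*
2. *A word $y$ is clean after $x$ iff it is τ-clean.*
3. *Let $y$ be clean after $x$, and let $(|x|+i,|x|+j,A)$ be a handle of $xy$ with $j>0$. If $i<0$, then $y[0,j]$ is low. If $i\ge0$, then $(i,j,A)$ is a τ-handle of $y$.*

*Proof.* (1) The relation $xy\equiv_G xy'$ is a right congruence in $(y,y')$, so it suffices to check the generating pairs. For $\mathrm{Low}(z,A)$, use $x=x'z$ with $x'\in\mathrm{Left}(A)$. For $vL(A)$, use $xv\in\mathrm{Left}(A)$.

(2) By the definition of $F$, a bad prefix of $y$ completes a handle that violates cleanness. Conversely, take a shortest violating handle $(i,j,A)$ of $xy$, and split it into $(i,p,B)$ and $(p,j,C)$. The first part is not violating, so $p\le|x|$. The second is not violating either, so $p\ge|x|-c$. Hence $(x[p,|x|],C)\in F$, and $y[0,j-|x|]$ is bad.

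(3) If $i\le0$, cleanness gives $i\ge-c$, so $(x[|x|+i,|x|],A)\in O$. This proves the claim for $i<0$ and for $i=0$.

Let $i>0$, and take a derivation tree for $S\Rightarrow^*x\,y[0,i]\,Aw$. On the path from the root to the leaf $A$, consider the last node whose yield starts at a position $p\le|x|$, and let $B$ be its label. The path continues to the right child of this node, which starts at a position $q$ with $|x|<q\le|x|+i$. The left child gives a handle of $xy$ from $p$ to $q$, so $p\ge|x|-c$. Thus $(x[p,|x|],B)\in O$, and the subtree at $B$ shows that $y[0,i]\in\mathrm{Left}_\tau(A)$. □

For $M\ge1$, call a word $y$ *$(\tau,M)$-straight* if

- (S1) $y$ is τ-clean;
- (S2) no prefix of $y$ longer than $M$ is low;
- (S3) every τ-handle $(i,j,A)$ of $y$ with $j>M$ has length at most $c$.

The next lemma is the key step. What matters is that (S3) has the same constant $c$ as the definition of cleanness, however large $M$ is.

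**Lemma 4.2** (Straightening lemma). *There is an $M$ such that, for every type $\tau$, each τ-clean word is $\sim_\tau$-equivalent to a $(\tau,M)$-straight word.*

*Proof.* Call a word *near* if it is $\sim_\tau$-equivalent to some $y_0v$ with $y_0$ low and $|v|\le c$. Low words, and in particular bad words, are near. The low words lie in at most $|O|$ classes, so the near words form finitely many classes. Choose $M\ge1$ such that, for every type, each class of near words that contains a τ-clean word contains one of length at most $M$.

Now fix $\tau$ and any class containing a τ-clean word. Let $y$ be a shortest τ-clean word of this class. We show that $y$ is straight.

*Claim: no prefix of $y$ longer than $M$ is near.* Otherwise write $y=y_1y_2$, where $y_1$ is the longest near prefix and $|y_1|>M$. As $y_1$ is τ-clean, there is a τ-clean $y_1'\sim_\tau y_1$ with $|y_1'|\le M$. Then $y_1'y_2$ is equivalent to $y$ and shorter. No prefix of $y_1'$ is bad. Each longer prefix $y_1'v$ of $y_1'y_2$ is equivalent to $y_1v$, which is not near, so it is not bad either. Hence $y_1'y_2$ is τ-clean, contrary to the choice of $y$.

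The claim gives (S2). For (S3), suppose that $(i,j,A)$ is a τ-handle of $y$ with $j>M$ and $j-i>c$. Since $y[0,i]\,\theta(A)\sim_\tau y[0,j]$, the word

$$y'=y[0,i]\;\theta(A)\;y[j,|y|]$$

is equivalent to $y$ and shorter. We check its prefixes.

- Prefixes of $y[0,i]$ are not bad, because $y$ is τ-clean.
- Suppose that $y[0,i]\,v$ is bad, where $\theta(A)=vv'$. Since $|v'|\le c$, the word $y[0,j]\sim_\tau y[0,i]\,vv'$ is then near. This contradicts the claim.
- Each remaining prefix is equivalent to a prefix of $y$ longer than $M$, so it is not near.

Thus $y'$ is τ-clean, again contrary to the choice of $y$. □

**Tidy words.** A word is *$M$-tidy* if $i\ge m-c$ holds for each of its handles $(i,j,A)$ and each multiple $m$ of $M$ with $m<j$. Taking the largest such $m$, we see that all its handles have length at most

$$K:=M+c.$$

If $u$ is $M$-tidy, $a$ is a letter, and no handle of $ua$ ends at $|ua|$, then $ua$ is $M$-tidy. The following lemma, which holds for every $M\geq1$, deals with the other case.

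**Lemma 4.3.** *Let $u$ be $M$-tidy, let $a$ be a letter, and let $(i,|ua|,A)$ be a handle of $ua$ with $i$ as small as possible. Put $m=M\lfloor i/M\rfloor$, $x=u[0,m]$, $v=u[m,i]$ and $\tau=\tau(x)$.*

1. *The word $v\theta(A)$ is $\sim_\tau$-equivalent to a τ-clean word.*
2. *If $y^*\sim_\tau v\theta(A)$ is $(\tau,M)$-straight, then $xy^*$ is $M$-tidy and $xy^*\equiv_G ua$.*

*Proof.* Write $ua=xy$. A handle ending after $m$ and before $|ua|$ starts at $m-c$ or later, since $u$ is tidy. A handle ending at $|ua|$ starts at $i\ge m$ or later. So $y$ is clean after $x$. By Lemma 4.1, $y$ is τ-clean and $(|v|,|y|,A)$ is a τ-handle of $y$. Hence $y\sim_\tau v\theta(A)$. This proves (1), and Lemma 4.1(1) gives $xy^*\equiv_G ua$.

Let $(p,q,B)$ be a handle of $xy^*$. There are three cases.

- If $q\le m$, it is a handle of the tidy word $u$.
- If $m<q\le m+M$, the largest multiple of $M$ below $q$ is $m$. By (S1) and Lemma 4.1(2), $p\ge m-c$.
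- If $q>m+M$, then Lemma 4.1(3) and (S2) show that $(p-m,q-m,B)$ is a τ-handle of $y^*$. By (S3), $p\ge q-c$.

In each case the handle satisfies the condition for tidiness. □

## 5. The determinization algorithm

An *$M$-table* is a partial map on the triples $(\tau,v,A)$ with $|v|<M$. Its entry at $(\tau,v,A)$, if present, must be a $(\tau,M)$-straight word that is $\sim_\tau$-equivalent to $v\theta(A)$. Tables are finite objects, and each of them defines the following procedure.

**Algorithm 5.1** (`Tidy`).

```
Input:  a word w.
Output: an M-tidy word equivalent to w, or "error".
*** Initialization
Let u := λ.
*** Reading
For each letter a of w, from left to right, do begin
    If no handle of ua ends at |ua|, then let u := ua;
    else begin
        Take the handle (i,|ua|,A) with least i
            (and with the first possible A in a fixed order).
        Let m be the largest multiple of M with m ≤ i.
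        If the table has an entry y* at (τ(u[0,m]), u[m,i], A),
        then let u := u[0,m] y*; else stop with "error".
    end
end
Return u.
```

By Lemma 4.3, the word $u$ is always $M$-tidy and $\equiv_G$-equivalent to the input read so far.

**Lemma 5.2.** *From an $M$-table, one can construct a DPDA that executes* `Tidy` *and stores $u$ in its stack and finite control.*

*Proof.* With each position $p$ of $u$, store $p\bmod M$ and the set

$$\Lambda_p=\{A\mid u[0,p]\in\mathrm{Left}(A)\}.$$

Call $A$ a left corner of $C$ if $C\Rightarrow^*Aw$ for some word $w$. Then $\Lambda_0$ consists of the left corners of the axioms. For $p>0$, the set $\Lambda_p$ consists of the left corners of those $C$ for which there are a rule $A'\to BC$ and a position $i<p$ with $A'\in\Lambda_i$ and $u[i,p]\in L(B)$. Here $(i,p,B)$ is a handle, so $i\ge p-K$. The annotation can therefore be computed from a bounded window while a tidy word is being pushed. For the same reason, $\tau(u[0,p])$ is determined by the letters and annotations between positions $p-K-c$ and $p$.

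To find the handles that end at $|ua|$, let $R_p$ be the set of all $A$ such that $(p,|ua|,A)$ is a handle of $ua$. Then $R_{|u|}=\{A\in\Lambda_{|u|}\mid A\to a\}$. For $p<|u|$, we have $A\in R_p$ iff $A\in\Lambda_p$ and there are a rule $A\to BC$ and a position $q\le|u|$ with $u[p,q]\in L(B)$ and $C\in R_q$. In this situation $(p,q,B)$ is a handle of $u$, so $p<q\le p+K$.

The automaton pops $u$ and computes $R_{|u|},R_{|u|-1},\dots$, holding a sliding window in its control. It stops when $K$ consecutive sets are empty or the bottom is reached. By the recurrence, all earlier sets are then empty as well.

If no nonempty set was seen, everything popped is still in the window and is pushed back, followed by $a$. Otherwise the least $i$ with $R_i\ne\emptyset$ lies in the window. Popping at most $M+K+c$ further positions reveals $u[m,i]$ and $\tau(u[0,m])$. The automaton restores the bounded part of $u[0,m]$ that it has popped and pushes the table entry. If there is no entry, it enters an error state. □

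**Theorem 5.3** (Determinization theorem). *From any string grammar $G$, one can compute a number $K$ and a DPDA with the following properties.*

1. *After reading any word $w$, it stores a word $\rho(w)\equiv_G w$.*
2. *If $\rho(w)\in L(G)$, then $|\rho(w)|\le K$.*
3. *If $|\rho(w)|\le K$, the whole word $\rho(w)$ is held in the finite control and the stack is empty.*

*If $G$ is coherent, the DPDA accepts $L(G)$.*

*Proof.* By Lemma 3.4, we may run `Tidy` on a grammar in Chomsky normal form, the case $L(G)\subseteq\{\lambda\}$ being trivial. By Lemmas 4.2 and 4.3(1), there are an $M$ and an $M$-table with which `Tidy` never reports an error.

Such a table can be found. The sets $\mathrm{Low}(z,A)$ and $\mathrm{Left}_\tau(A)$ are effectively context-free. Hence straightness is decidable and $\sim_\tau$ is recursively enumerable, so we can enumerate all $M$-tables for all $M$. For each table, we build the automaton of Lemma 5.2 and test whether its error state is reachable. This is an emptiness test for a pushdown automaton. We keep the first table for which the error state is unreachable.

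Property 1 is the invariant of `Tidy`. A nonempty word of $L(G)$ is a handle of itself, which gives Property 2. For Property 3, keep the last $K$ letters in the control.

Let the automaton accept iff $\rho(w)\in L(G)$, which is possible by Properties 2 and 3. If $G$ is coherent, then $\rho(w)\equiv_{L(G)}w$, so this happens iff $w\in L(G)$. □

**Corollary 5.4.** *Every congruential language, and so every pre-NTS language, is effectively deterministic context-free.* □

Consequently, these languages have unambiguous grammars and context-free complements. The inclusion is proper, since the congruential languages are closed under reversal and the deterministic ones are not.

## 6. Characterization of deterministic string and tree languages

We now reduce trees to words. Let $G$ be a coherent tree grammar for $T$. Choose a tree $t_X\in L(X)$ for each $X$, and let $D$ be a finite set of trees that contains all $t_X$ and is closed under subtrees. The alphabet $\Sigma_D$ consists of the constants and of the contexts $f(d_1,\dots,\bullet,\dots,d_k)$ with all $d_l\in D$.

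A *path word* is a word $w=a\gamma_1\cdots\gamma_n$ over $\Sigma_D$ in which $a$ is a constant and the $\gamma_i$ are contexts. It denotes the tree $\overline w=\gamma_n\#\cdots\#\gamma_1\#a$ and marks a path in it from a leaf to the root. Every subtree rooted off this path belongs to $D$.

Define a right congruence $\approx$ on $\Sigma_D^*$ as follows. Path words are equivalent iff their trees are $\equiv_T$-equivalent. The empty word forms one further class, and all remaining words form another.

**Lemma 6.1.** *One can compute a string grammar $H$ whose axioms $[X]$ generate the sets $\{w\mid\overline w\in L(X)\}$, and for which $\equiv_H$ is contained in $\approx$.*

*Proof.* We use two more kinds of nonterminals. The nonterminal $[A]$ is to generate the words $\gamma_1\cdots\gamma_n$ with $\gamma_n\#\cdots\#\gamma_1\in L(A)$. For $d\in D$, the nonterminal $[A,d]$ is to generate the path words $w$ such that $\overline w=y\#d$ for some $y\in L(A)$ whose hole lies off the marked path.

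| Rule of $G$ | Rules of $H$ |
|---|---|
| $X\to a$ | $[X]\to a$ |
| $X\to A\#Y$ | $[X]\to[Y][A]$, and $[X]\to[A,d]$ for $d\in L(Y)$ |
| $A\to\bullet$ | $[A]\to\lambda$ |
| $A\to B\#C$ | $[A]\to[C][B]$, $\ [A,d]\to[C,d][B]$, and $[A,d]\to[B,d']$ for $d'\in L(C)\#d$ |
| $A\to f(X_1,\dots,\bullet,\dots,X_k)$, hole at $i$ | $[A]\to\gamma_i$, and $[A,d_i]\to[X_j]\,\gamma_j$ for $j\ne i$ |

In the last row, $\gamma_j$ stands for any letter $f(d_1,\dots,\bullet,\dots,d_k)$ with its hole at $j$ and with $d_l\in L(X_l)$ for all $l\notin\{i,j\}$. The nonterminals generate the stated sets, by induction on derivations. The alternatives in each row correspond to the places where the marked path can run.

The nonterminals $[X]$ and $[A,d]$ occur only at the left end of sentential forms. A rule $X\to A\#Y$ gives $L(Y)\subseteq\mathrm{Arg}(A)$. A rule $A\to B\#C$ gives $\mathrm{Arg}(A)\subseteq\mathrm{Arg}(C)$ and $L(C)\#\mathrm{Arg}(A)\subseteq\mathrm{Arg}(B)$. Induction from the axioms downwards therefore shows two facts:

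- if $[A,d]$ is useful, then $d\in\mathrm{Arg}(A)$;
- every $x\in\mathrm{Left}([A])$ is a path word with $\overline x\in\mathrm{Arg}(A)$.

Since $G$ is coherent, all generating pairs of $\equiv_H$ belong to $\approx$. □

**Theorem 6.2** (Characterization theorem). *For a string or tree language, the following conditions are effectively equivalent:*

1. *it is generated by a coherent grammar;*
2. *it is accepted by a DPDA with final state and empty stack.*

*In particular, a string language $L$ is deterministic context-free iff $L{\dashv}$ has a coherent grammar.*

*Proof.* 1 → 2. For strings, this is Theorem 5.3. For trees, apply that theorem to the grammar $H$ of Lemma 6.1. The tree automaton simulates the resulting string automaton. At the root of each subtree $t$, it stores a path word $w$ with $\overline w\equiv_T t$. At a leaf, it feeds the constant to the string automaton.

Consider a node labelled $f$ whose children store $w_1,\dots,w_k$. The automaton looks for an index $i$ and for nonterminals $X_j$ such that $\overline{w_j}\in L(X_j)$ for all $j\ne i$. Such words $w_j$ lie in $L(H)$, so they are visible in the states and their stacks are empty. The automaton makes the first possible choice, takes over the configuration of child $i$, and feeds it the letter $f(t_{X_1},\dots,\bullet,\dots,t_{X_k})$. The invariant is preserved, because $\overline{w_j}\equiv_T t_{X_j}$ and $\equiv_H$ is contained in $\approx$.

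If there is no such choice, the automaton rejects. Indeed, if the current subtree occurred in a tree of $T$, then so would the equivalent tree $f(\overline{w_1},\dots,\overline{w_k})$. The rule producing its root would then supply $i$ and the $X_j$.

At the root of the input, the automaton accepts iff $\overline w\in T$. In that case $w\in L(H)$, so this is again visible in the state and the stack is empty.

2 → 1. We use the classical triple construction. For states $p,q,r$, take the rules

$$A_{pp}\to\bullet,\qquad A_{pq}\to A_{rq}\#A_{pr},\qquad X_q\to A_{pq}\#X_p,$$

together with

- $X_q\to a$, if the constant $a$ is assigned $q$;
- $A_{q_iq}\to f(X_{q_1},\dots,\bullet,\dots,X_{q_k})$, if $(f,q_1,\dots,q_k)$ is assigned $(i,q)$;
- $A_{pq}\to A_{rq'}\#A_{p'r}$, if $p$ pushes some $Z$ and enters $p'$, while $q'$ enters $q$ on popping $Z$.

The axioms are the $X_q$ with $q$ final. Every context in $L(A_{pq})$ leads from $(p,\alpha)$ at its hole to $(q,\alpha)$ at its root, for every $\alpha$. Moreover, $L(X_q)$ is the set of trees at whose root $(q,\lambda)$ occurs. To derive such a tree, follow the stack down to a leaf and match pushes with pops along this path. So the grammar generates the accepted language.

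By induction from the axioms downwards, some configuration $(p,\alpha)$ occurs at the root of each $t\in\mathrm{Arg}(A_{pq})$. In both conditions of Definition 3.1, a common configuration therefore occurs at the roots of the two trees. By determinism, the trees are equivalent.

For strings, use only the nonterminals $A_{pq}$, with concatenation in reading order in place of $\#$. The axioms are those with $p$ initial and $q$ final. □

We return to the setting of [7]. Recall that equivalence [19] and regularity [20] are decidable for deterministic pushdown automata on words.

**Corollary 6.3.** *Let $T$ and $T'$ be pseudo-δ-distinguishable languages, given by δ and by tree grammars. Then $T$ is accepted by a DPDA. It is decidable whether $T=T'$, and whether $T$ is regular and hence within the reach of δ-*`Ident`*.*

*Proof.* The first claim follows from Lemma 3.3 and Theorem 6.2.

Take the grammars of Lemma 3.3. For each tree nonterminal $X$ of either grammar, choose a context $u_X$ such that $u_X\#L(X)$ lies in the respective language. Let $D$ contain all hole-free subtrees of all $t_X$ and $u_X$. Let $L$ and $L'$ be the sets of path words denoting trees of $T$ and $T'$. By Lemma 6.1, keeping only the axioms that come from axioms of the tree grammar, both have coherent grammars. So both are effectively deterministic.

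Clearly, $T=T'$ implies $L=L'$. Suppose that $L=L'$. Write $t\simeq t'$ if $t\equiv_Tt'$, $t\equiv_{T'}t'$ and $\delta(t)=\delta(t')$; this is a congruence. We show by induction:

$(*)$ Every subtree $t$ of a tree of $T$ satisfies $t\simeq\overline w$ for some path word $w$.

This is trivial for leaves. Otherwise $t=f(t_1,\dots,t_k)$, with $t_j\in L(X_j)$ for all $j$ except one index $i$, and $t_j\simeq\overline{w_j}$ for all $j$. For $j\ne i$ and $X=X_j$, the trees $u_X\#\overline{w_j}$ and $u_X\#t_X$ lie in $T$. Both are denoted by path words, so they also lie in $T'$. Pseudo-distinguishability gives $\overline{w_j}\simeq t_X$. Hence $w=w_i\,f(t_{X_1},\dots,\bullet,\dots,t_{X_k})$ proves $(*)$. It follows that $T\subseteq T'$, and by symmetry $T=T'$.

If $T$ is regular, so is $L$. Conversely, let $L$ be regular, and use $(*)$ with $T'=T$. The word $w$ associated with a subtree $t$ is a prefix of a word of $L$. To see this, fix a derivation of a tree of $T$ containing $t$, and go up from $t$ to the first subtree generated by a tree nonterminal $X$. Each side tree passed on the way is generated by some $X_j$ and may be replaced by $t_{X_j}$. Then add $u_X$.

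If two such words are $\equiv_L$-equivalent, their trees therefore share a context in $T$. If the δ-values also agree, the trees are $\equiv_T$-equivalent. So $\equiv_T$ has finite index. □

## 7. Pre-NTS versus NTS

An NTS grammar has to respect *any* family of disjoint factors that its nonterminals can derive. We construct a language in which this forces constituents with more and more unmatched brackets.

Let $G_0$ have the alphabet $\{a,b,\langle,\rangle\}$, the axioms $S_a$ and $S_b$, and the following rules, where $x\in\{a,b\}$:

$$\begin{aligned}
C&\to\langle E\rangle,\\
E&\to ba\mid bCa\mid bE\mid bCE\mid Ea\mid ECa,\\
S_x&\to a\rangle x\langle b\ \mid\ aS_xb\ \mid\ aCS_xb\ \mid\ aS_xCb\ \mid\ aCS_xCb.
\end{aligned}$$

Call the words of $L(C)$ *comments*. A *chain* with *trace* $x_1\cdots x_n\in\{a,b\}^+$ is a word $x_1c_1x_2\cdots c_{n-1}x_n$ in which each $c_i$ is a comment or empty. An *$a$-chain* has its trace in $a^+$, and a *$b$-chain* has its trace in $b^+$.

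Then $L(E)$ is the set of chains with trace in $b^+a^+$. The set $L(S_x)$ consists of the words $\alpha\rangle x\langle\beta$ in which $\alpha$ is an $a$-chain, $\beta$ is a $b$-chain, and the two traces have equal length. The two displayed brackets are the only unmatched ones, and we call them *central*. Put $L_0=L(G_0)$.

**Lemma 7.1.** *The grammar $G_0$ is pre-NTS.*

*Proof.* Let $y\in L(B)$ be a factor of $w\in L(A)$, and replace it by another word of $L(B)$. We check that the result still fits the description of $L(A)$.

If $B=C$, then $y$ is enclosed by a matched pair of brackets of $w$. So one comment is replaced by another.

If $B=E$, then $y$ is balanced and begins and ends with letters. It is thus a segment of a chain of $w$. Its trace contains $ba$, so that chain has its trace in $b^+a^+$, and $y$ covers the change from $b$ to $a$. The new trace is again in $b^+a^+$.

Let $B=S_x$ and $y=\alpha\rangle x\langle\beta$. If one of these two brackets is central in $w$, so is the other. The replacement then changes the lengths of the two outer traces by the same amount. Otherwise the two brackets belong to adjacent comments. Then $\alpha$ is a final segment of the $a$-part of the first comment, and $\beta$ is an initial segment of the $b$-part of the second. Any $a$-chain and any $b$-chain may take their places. □

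A *$k$-closer* is a word $\alpha_k\rangle\cdots\alpha_1\rangle$ with $a$-chains $\alpha_i$. A *$k$-opener* is a word $\langle\beta_1\cdots\langle\beta_k$ with $b$-chains $\beta_i$. For $k=0$, both are empty. Working outwards from the innermost brackets, we see:

$(\dagger)$ For $k\geq1$, a $k$-opener followed by a $k$-closer is a comment.

Let $W_k(x)$ be the set of words consisting of a $k$-closer, the letter $x$, and a $k$-opener. Given $k$ and $x$, put

$$p=(\langle b)^k,\qquad q=(a\rangle)^k,\qquad z=q\,a\rangle x\langle b\,p.$$

For $g\in W_k(a)$ and $h\in W_k(b)$, $(\dagger)$ shows that $a\,p\,g^nq\,a$ is a chain with trace $a^{n+2}$, and that $b\,p\,h^{n'}q\,b$ is a chain with trace $b^{n'+2}$. Therefore

$$a\,p\,g^n\,z\,h^{n'}q\,b\in L_0\iff n=n'.\tag{‡}$$

**Lemma 7.2.** *Let $G$ be an NTS grammar for $L_0$. For all $k\ge0$ and $x\in\{a,b\}$, some terminal or nonterminal of $G$ derives a word of $W_k(x)$.*

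*Proof.* For $k=0$, take the letter $x$. Suppose that the symbols $A$ and $B$ derive $g\in W_k(a)$ and $h\in W_k(b)$, and fix $x$. By $(\ddagger)$ and the NTS property, each string

$$\sigma_n=a\,p\,A^n\,z\,B^n\,q\,b$$

is derivable from an axiom. Fix a derivation tree for each $\sigma_n$.

Consider a node with nonempty yield. If it covers $r$ symbols of the run $A^n$ and $r'$ symbols of the run $B^n$, call $r-r'$ its *imbalance*. Its *shape* records where its first and last symbols lie: in the first run, in the second run, or at a specified position of $ap$, $z$ or $qb$. There are finitely many shapes.

Take two nodes with the same label and shape, possibly in different trees, and substitute one subtree for the other. This gives a derivation of some $apA^{n_1}zB^{n_2}qb$, where $n_1-n_2$ is the difference of the two imbalances. By $(\ddagger)$, this difference is zero. Hence the absolute values of all imbalances are bounded by a number $\kappa$ independent of $n$.

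Let $s=\kappa+|apzqb|$, let $\ell$ bound the lengths of the right-hand sides of $G$, and choose $n>\ell s$. Descending from the root of the tree for $\sigma_n$, we find a node whose yield is longer than $s$, while the yields of its children are not. Its yield has length at most $\ell s$, so it covers neither run entirely. Also $r+r'>\kappa\ge|r-r'|$, so $r,r'\ge1$. The yield is therefore $A^rzB^{r'}$.

Write $g=g_-ag_+$ and $h=h_-bh_+$, with $k$-closers $g_-,h_-$ and $k$-openers $g_+,h_+$. The label of our node derives

$$g^rzh^{r'}=g_-\ \underbrace{a\,g_+\,g^{r-1}q\,a}_{a\text{-chain}}\ \rangle\,x\,\langle\ \underbrace{b\,p\,h^{r'-1}h_-\,b}_{b\text{-chain}}\ h_+ ,$$

where the marked factors are chains by $(\dagger)$. This word belongs to $W_{k+1}(x)$. □

**Theorem 7.3** (Separation theorem). *The language $L_0$ is pre-NTS, but not NTS.*

*Proof.* The first part is Lemma 7.1. Suppose that $L_0$ has an NTS grammar. It has finitely many symbols, so by Lemma 7.2 one symbol $A$ derives words $g\in W_k(a)$ and $g'\in W_{k'}(a)$ with $k'\ge k+2$.

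Form $\sigma_1$ for $k$ as in the preceding proof, and expand $A$ to $g'$. We obtain a word of $L_0$ that begins with $apg'$. It has a prefix with $k'-k\ge2$ more closing than opening brackets. In $L_0$, this surplus never exceeds one. □

## 8. Discussion and prospects

Exchangeability of constituents, even in its weak one-sided form, turns out to force determinism. The targets of the context-free learners in [5, 6, 14, 21] are all congruential, so they are all deterministic languages. Determinism does not by itself give learnability from text. The coherent class contains all finite languages and some infinite ones, so Gold's obstruction [9] applies to it.

Our construction halts on every grammar, and hence the size of the automaton has a computable bound. We have no explicit estimate for the constant $M$ of Lemma 4.2. Such an estimate would be needed before the hypotheses of a learner could be determinized in practice.

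Two questions about string languages remain. We do not know whether every congruential language is pre-NTS. Also, Theorem 7.3 does not settle whether all substitutable context-free languages are NTS, as conjectured in [6]. Indeed, $b$ and $bb$ share a context in $L_0$ without being congruent.

Finally, our tree grammars have only one hole per nonterminal. With two holes, one can generate the trees $f(a^n(e),a^n(e))$, in which two unbounded branches must be compared. It would be interesting to find the deterministic machine model that corresponds to coherence for such grammars.
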